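\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\vd}{\mathbf{d}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\mwf}{m_{\mathrm{wf}}}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\sinc}{sinc}
\DeclareMathOperator{\supp}{supp}
\newtheorem{thm}{Theorem}
\newtheorem{propn}{Proposition}
\newtheorem{lemma}{Lemma}

\title{Asymptotically Optimal Binary Coded Apertures\\ for Scenes with Regular Spectra}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ajjanagadde, Thrampoulidis, Yedidia and Wornell showed that a gray coded aperture matches the waterfilling bound on linear mean square error once the exposure time is multiplied by a constant. Their constant is about $68$ at large prime resolution and up to about $178$ otherwise. Working in their model with nonzero thermal noise, we find the best constant, in the limit of large resolution and exposure time, for 1D scenes with a regular spectrum: one that is fixed and continuous, and whose zero set has a boundary of measure zero. The constant is an explicit function of the ratio of thermal to shot noise, lies between $\pi^2/8$ and $2.17$, and is achieved by binary masks. In the same regime, binary masks match the best gray mask with a factor $1+o(1)$. These results rest on a characterization of the continuous power spectra that long binary sequences can dominate at every nonzero frequency. For arbitrary priors at every resolution, in 1D or 2D, we lower the constant for gray masks to at most $6$, and we approach this guarantee with a polynomial time greedy algorithm. No constant below $2.46$ works for all priors and noise levels.
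\end{abstract}

\section{Introduction}

A coded aperture camera replaces the lens by a mask and recovers the scene by computation. The early masks were random \cite{ables,dicke}, and uniformly redundant arrays later improved on them by making the power spectrum flat \cite{fenimore}. Flatness suits a scene with uncorrelated pixels. A correlated scene calls for a mask that favors some frequencies, and since transmittances lie in $[0,1]$, it is not clear which spectra a mask can have.

Building on the model of \cite{yedidia}, Ajjanagadde, Thrampoulidis, Yedidia and Wornell \cite{atyw} bounded the error of the best linear estimator (LMMSE) from below by waterfilling; see also \cite{thesis}. Their main result \cite[Prop.~4]{atyw} uses Nazarov's theorem \cite{nazarov} to produce a gray mask of length $n$ that meets this bound when the exposure time is multiplied by $2M(n)^2$. This factor always exceeds $44$. It is about $67.6$ ($18.30$ dB) for large prime $n$, and can be as large as about $178$. We know of no later improvement. They also asked whether their greedy algorithm can be analyzed, and discussed the question, raised in \cite{veer}, of whether gray masks outperform binary ones.

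We make three contributions, all in the model of \cite{atyw} with nonzero thermal noise.

First, we find the sharp factor $\kappa$ for 1D scenes with a regular spectrum (defined in Sec.~\ref{sec:model}) when resolution and exposure time are large. It equals $\pi^2/8$ ($0.91$ dB) under purely thermal noise, and is below $2.17$ ($3.37$ dB) for any mixture of thermal and shot noise. Binary masks achieve it; see Props.~\ref{prop:main} and \ref{prop:sharp}.

Second, in the same regime we show that this loss is due to the waterfilling bound itself. Against the true optimum over gray masks, binary masks lose only a factor $1+o(1)$. We also identify the limit of the optimal LMMSE when exposure time is proportional to resolution. The tool is Thm.~\ref{thm:binary}, which determines exactly which continuous spectra long binary masks can dominate.

Third, for every $n$ and every prior, in 1D or 2D, we replace $2M(n)^2$ by a factor between $3$ and $6$, using gray masks (Prop.~\ref{prop:all}). A greedy algorithm comes arbitrarily close to this guarantee in polynomial time (Prop.~\ref{prop:greedy}). At this level of generality we do not reach the sharp constant: the best factor valid for all priors and noise levels lies between $2.46$ and $6$.

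The closest work to Thm.~\ref{thm:binary} is OpenAI's recent construction of flat real Littlewood polynomials \cite{oai1,oai2}, which treats a constant spectrum at transmissivity $1/2$. We follow the plan of \cite{oai1}: spread the Fourier coefficients of a function on a torus by quadratic phases, pack the resulting frequency intervals, sample on blocks, and round. The new ingredients are a torus model for an arbitrary stationary process, and a packing lemma that respects a prescribed distribution of frequencies. Our proofs do not use the theorems of \cite{oai1,oai2}. Some restriction on the spectrum is unavoidable; for example, Du \cite{du} shows that sequences over a finite alphabet cannot approach an ideal flat-top spectrum on a proper sub-band.

\section{Model}\label{sec:model}

Write $\T=\R/\Z$ and $e(x)=e^{2\pi ix}$. A \emph{mask} of length $n\ge2$ is a vector $a\in[0,1]^n$, and it is \emph{binary} if $a\in\{0,1\}^n$. Its DFT is $\hat a_j=\sum_x a_xe(-jx/n)$, and its transmissivity is $\rho(a)=\hat a_0/n$. Thermal noise $W>0$ and shot noise $J\ge0$ enter through $\sigma(\rho)=W+J\rho$. The scene has a circulant covariance with eigenvalues $\vd_j=\vd_{-j}\ge0$, which we call the \emph{prior}. By \cite[eq.~(1)]{atyw}, the LMMSE at exposure time $t$ is $m(n,t,a)=\cE(t,y(a))$, where
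\[
\cE(t,y)=\sum_{j=0}^{n-1}\frac{\vd_j}{1+t\vd_jy_j},\qquad
y_j(a)=\frac{|\hat a_j|^2}{n\,\sigma(\rho(a))}.
\]
We suppress $W,J,\vd$ from the notation and call $y(a)$ the \emph{gain} of the mask. Let $m^*(n,t)=\min_a m(n,t,a)$, the minimum being over all masks. All our upper bounds use the implication
\begin{equation}\label{eq:dom}
Cy_j(a)\ge y_j\ \text{ for all } j\quad\Longrightarrow\quad m(n,Ct,a)\le\cE(t,y).
\end{equation}

The scene model of \cite{atyw} takes $\vd_j=d(j/n)/n$ for a fixed continuous even function $d\ge0$ on $\T$. We call $d$ \emph{regular} if, in addition, $d\not\equiv0$ and the boundary of $\{d=0\}$ has measure zero. Every positive continuous even $d$ is regular, and so is the bandlimited example of \cite{atyw}. As explained there, the interesting exposure times are of order $n$ or more.

In 2D one replaces $\Z/n\Z$ by a product of two cyclic groups, and $n$ denotes the number of pixels. Thm.~\ref{thm:cubic} and Props.~\ref{prop:all} and \ref{prop:greedy} hold on every finite abelian group. The other results concern 1D.

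\section{Results}

\subsection{Lower bound}

By Parseval's identity, $\sum_{j\ne0}|\hat a_j|^2\le n^2\rho(1-\rho)$ for a mask of transmissivity $\rho$. Define the \emph{waterfilling bound} $\mwf(n,t)$ as the minimum of $\cE(t,y)$ over the vectors
\begin{equation}\label{eq:wf}
y_0=\frac{n\rho^2}{\sigma(\rho)},\qquad y_j=\frac{n\rho(1-\rho)}{\sigma(\rho)}\,p_j\quad(j\ne0),
\end{equation}
where $\rho\in[0,1]$ and $p$ is a symmetric probability vector on the nonzero frequencies. Then $\mwf\le m^*$. This is the bound of \cite[Prop.~1]{atyw} with the floors removed, which can only lower it.

The inequality in \cite[Prop.~4]{atyw} is printed with $m^*$ on its right side. A minimizing mask satisfies such an inequality trivially. The content of that proposition lies in its proof, which compares the constructed mask with the waterfilling bound, and this is the comparison that we improve.

Our constants are built from
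\[
h=\max_{0\le\rho\le1}\frac{\rho(1-\rho)}{\sigma(\rho)}=\frac1{(\sqrt W+\sqrt{W+J})^2},\qquad
g=\max_{0\le\rho\le1}\frac{2\sin^2(\pi\rho)}{\pi^2\sigma(\rho)}.
\]
Set
\begin{equation}\label{eq:const}
\kappa=\frac hg,\qquad C_0=12h\,\sigma(1/2)=\frac{6(2W+J)}{(\sqrt W+\sqrt{W+J})^2}.
\end{equation}
Then $3\le C_0\le6$. From $\sin^2(\pi\rho)\le4\rho(1-\rho)$ we get $\kappa\ge\pi^2/8$, with equality for $J=0$. Testing $\rho=3/8$ in $g$ and using $h\le1/(4W+J)$ gives
\[
\kappa\le\frac{3\pi^2}{16\sin^2(3\pi/8)}<2.17.
\]
For $W=J$, the case simulated in \cite{atyw}, we have $\kappa\approx1.26$ and $C_0\approx3.09$.

\subsection{Upper bound}

We begin with arbitrary priors, where the argument is short, and then turn to regular spectra, where it is sharp.

\subsubsection{Arbitrary priors}

The following theorem puts $\sqrt3$ in place of the constant $M(n)$ of \cite{atyw}, for the moduli of the DFT coefficients. Maximizing a convex potential over signs is Nazarov's method \cite{nazarov}, which descends from Bang's \cite{bang}. We let the coefficients range over discs and apply the maximum principle, which has also been used for the complex plank problem \cite{ortega}.

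\begin{thm}\label{thm:cubic}
Let $p$ be a symmetric probability vector on the nonzero frequencies of an abelian group of order $n$. There is a mask $a$ with $13/32\le\rho(a)\le1/2$ and $|\hat a_j|^2\ge n^2p_j/12$ for all $j\ne0$.
\end{thm}

\begin{proof}
Let $\av\cdot$ denote the average over the group, and let $\chi_j$ be its characters. Define
\[
s(u)=\int_0^u\tfrac34(1-v^2)_+\,dv,\qquad \Phi(u)=\int_0^us(v)\,dv,
\]
so that $|s|\le1/2$. Consider the real functions $F=\sum_{j\ne0}z_j\chi_j$ with $z_{-j}=\bar z_j$ and $|z_j|^2\le p_j/3$. Each has $\av F=0$ and $\av{F^2}\le1/3$, and hence $\av{s'(F)}\ge1/2$. Put
\[
V(F)=\av{\Phi(F)-F^2/4}.
\]

If $j\ne-j$, the Laplacian of $V$ in the complex variable $z_j$ is $4\av{s'(F)-1/2}\ge0$. If $j=-j$, then $z_j$ is real and the second derivative is $\av{s'(F)-1/2}\ge0$. By the maximum principle, applied to one variable at a time, $V$ has a global maximizer $F$ with $|z_j|^2=p_j/3$ for every $j$.

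Let $F_j$ be the component of $F$ at the frequencies $\pm j$. Since $V(F-\lambda F_j)\le V(F)$ for small $\lambda>0$,
\begin{equation}\label{eq:radial}
\av{s(F)F_j}\ge\tfrac12\av{F_j^2}.
\end{equation}
By Cauchy--Schwarz, $|\av{s(F)\bar\chi_j}|^2\ge|z_j|^2/4=p_j/12$.

Finally, $|s(u)-3u/4|\le9u^2/32$. For $|u|\le1$ the left side is $|u|^3/4$, and for $|u|\ge1$ the inequality reads $(3|u|-4)^2\ge0$. Thus $|\av{s(F)}|\le3/32$. Take $a=1/2\pm s(F)$, with the sign that makes $\rho(a)\le1/2$.
\end{proof}

\begin{propn}\label{prop:all}
For all $n$, $t$ and $\vd$ there is a mask $a$ with
\[
m(n,C_0t,a)\le\mwf(n,t)\le m^*(n,t).
\]
\end{propn}

\begin{proof}
Let $(\rho,p)$ and $y$ attain the minimum over \eqref{eq:wf}, and let $a$ be given by Thm.~\ref{thm:cubic}. We verify \eqref{eq:dom}. The function $x^2/\sigma(x)$ is increasing, so any mask $b$ with $\sqrt3\rho(b)\ge\rho$ has $3y_0(b)\ge y_0$.

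If $\rho\le1/2$, this applies to $a$. For $j\ne0$ we have $C_0y_j(a)\ge nhp_j\ge y_j$.

If $\rho>1/2$, put $\lambda=2\sqrt{\rho(1-\rho)}$ and use the mask $b=1-\lambda(1-a)$. Then $1-\rho(b)\ge\lambda/2\ge1-\rho$, so $\sigma(\rho(b))\le\sigma(\rho)$. Also $|\hat b_j|^2\ge n^2\rho(1-\rho)p_j/3$, and therefore $3y_j(b)\ge y_j$ for $j\ne0$. Since $(2\rho-1)^2+\lambda^2=1$, Cauchy--Schwarz gives
\[
\rho+\tfrac{19\sqrt3}{32}\lambda\le\tfrac12+\sqrt{\tfrac14+\tfrac{1083}{1024}}<\sqrt3.
\]
Hence $\sqrt3\rho(b)\ge\sqrt3(1-\frac{19}{32}\lambda)\ge\rho$, which settles $j=0$.
\end{proof}

The same proof covers $W=0<J$ if the ratios in \eqref{eq:wf} are read as limits at $\rho=0$. The next result limits any further improvement. Let $\gamma$ be the standard Gaussian density and $Q(u)=\int_u^\infty\gamma$.

\begin{propn}\label{prop:gauss}
Fix $W$ and $J$. If $m^*(n,Ct)\le\mwf(n,t)$ for all $n$, $t$ and $\vd$, then $C\ge h/g_1$, where $g_1=\sup_u\gamma(u)^2/\sigma(Q(u))$. This bound equals $\pi/2$ for $J=0$, and tends to $2.469\ldots$ as $W/J\to0$.
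\end{propn}

\begin{proof}
Let $n=q_1\cdots q_r$ be a product of distinct odd primes, and let $\vd$ be the indicator of $\Gamma=\{\pm n/q_i\}$. Dividing the power equally gives $\mwf(n,t)\le4r^2/(tnh)$.

Given a mask $a$, let $F(x)=(2r)^{-1/2}\sum_{j\in\Gamma}\zeta_je(jx/n)$, where $\zeta_j=\bar\zeta_{-j}$ is the phase of $\hat a_j$. By the Chinese remainder theorem, $\sqrt rF$ is a sum of $r$ independent variables of mean $0$ and variance $1$, each bounded by $\sqrt2$. By the central limit theorem, $F$ can be coupled to a standard Gaussian within $L^1$ distance $o(1)$ as $r\to\infty$, uniformly in the phases. A $[0,1]$-valued variable of mean $Q(u)$ has covariance at most $\gamma(u)$ with a standard Gaussian. Since $\av{aF}=\sum_{j\in\Gamma}|\hat a_j|/(n\sqrt{2r})$ and $W>0$, we obtain
\[
\sum_{j\in\Gamma}\sqrt{y_j(a)}\le\sqrt{2rn(g_1+o(1))}.
\]
Now use $1+Cty\le(1+\sqrt{Cty})^2$ and the convexity of $(1+x)^{-2}$ to get
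\[
m^*(n,Ct)\ge2r\Bigl(1+\sqrt{Ctn(g_1+o(1))/(2r)}\Bigr)^{-2}.
\]
Let $t\to\infty$ and then $r\to\infty$. The stated limit uses $\sup\gamma^2/Q=0.4049\ldots$.
\end{proof}

\subsubsection{Regular spectra}

Let $(X_x)_{x\in\Z}$ be a stationary process with values in $[0,1]$. Its spectral measure $\mu$ is defined by $\mathrm{Cov}(X_0,X_x)=\int e(x\omega)\,d\mu(\omega)$. Let $S\ge0$ be continuous and even on $\T$. We call $(\rho,S)$ \emph{admissible} if some such process has mean $\rho$ and satisfies $\mu\ge S\,d\omega$. Covariances of two-valued processes are a classical subject; see, e.g., \cite{masry}.

A process prescribes power only on average. The next theorem says that a single binary mask can deliver that power at all frequencies at once. We prove it in Sec.~\ref{sec:construction}.

\begin{thm}\label{thm:binary}
Let $0<\rho<1$, and let $S\ge0$ be continuous and even. The following are equivalent.
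\begin{enumerate}
\item[(i)] The pair $(\rho,S)$ is admissible.
\item[(ii)] There are binary masks $a$, one for each length $n$, such that as $n\to\infty$ we have $\rho(a)\to\rho$ and
\[
|\hat a_j|^2\ge n\bigl(S(j/n)-o(1)\bigr)\quad\text{uniformly in } j\ne0.
\]
\item[(iii)] There are masks, not necessarily binary, with these two properties along some infinite sequence of lengths.
\end{enumerate}
\end{thm}

We need four standard sources of admissible pairs. Let $\cF_L(\omega)=L^{-1}|\sum_{x=0}^{L-1}e(x\omega)|^2$ be the Fej\'er kernel.

\begin{enumerate}
\item[(A1)] Admissibility is preserved by convex combinations, since one can choose between two processes at random. It is preserved when $\rho_n\to\rho$ and $S_n\to S$ uniformly, by weak compactness.
\item[(A2)] Independent bits show that $(\rho,\rho(1-\rho))$ is admissible.
\item[(A3)] Concatenate independent copies of $(X_0,\dots,X_{L-1})$, with a uniformly random offset. The result has spectral density $\mu*\cF_L$. The periodic extension of a mask $a$, shifted at random, has spectral measure $\mu_a=n^{-2}\sum_{j\ne0}|\hat a_j|^2\delta_{j/n}$. So $(\rho(a),\mu_a*\cF_L)$ is admissible.
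\item[(A4)] If $0<\int S\le2\sin^2(\pi\rho)/\pi^2$, then $(\rho,S)$ is admissible (as is $(\rho,0)$). Indeed, let $X_x$ indicate that $\theta+\omega x\in[0,\rho)$ modulo $1$, where $\theta$ is uniform and $\omega$ is independent with density $S/\int S$. The harmonics $\pm1$ of this square wave contribute $2\sin^2(\pi\rho)/\pi^2$ times the law of $\omega$ to $\mu$.
\end{enumerate}

We can now state our main results on imaging.

\begin{propn}\label{prop:main}
Fix $W>0$, $J\ge0$, a regular $d$, and $\epsilon>0$. There are $n_0$ and $t_0$ such that for all $n\ge n_0$ and $t\ge t_0$ there are binary masks $a$ and $a'$ with
\begin{align}
m(n,(1+\epsilon)t,a)&\le m^*(n,t),\label{eq:one}\\
m(n,(1+\epsilon)\kappa t,a')&\le\mwf(n,t).\label{eq:kappa}
\end{align}
Moreover, for every $\tau>0$,
\begin{equation}\label{eq:limit}
\lim_{n\to\infty}m^*(n,\tau n)=\inf_{(\rho,S)\ \mathrm{admissible}}\int_\T\frac{d(\omega)}{1+\tau d(\omega)S(\omega)/\sigma(\rho)}\,d\omega,
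\end{equation}
and the minimum over binary masks has the same limit.
\end{propn}

\begin{propn}\label{prop:sharp}
Fix $W>0$, $J\ge0$ and $0<C<\kappa$. There are a regular $d$ and a $\tau>0$ such that
\[
\liminf_{n\to\infty}m^*(n,C\tau n)>\limsup_{n\to\infty}\mwf(n,\tau n).
\]
\end{propn}

Thus no mask, binary or gray, improves the constant in \eqref{eq:kappa}. The gap in Prop.~\ref{prop:sharp} does not vanish as $n\to\infty$, so it persists if the floors of \cite[Prop.~1]{atyw} are restored.

To apply Thm.~\ref{thm:binary} we must first replace a gain vector by a continuous function, at a cost that is uniform in $t$.

\begin{lemma}\label{lem:smooth}
Let $d$ be regular and $\eta>0$. There are $L,n_0,t_0$ with the following property for $n\ge n_0$ and $t\ge t_0$. If $y\ge0$ and $\sum_{j\ne0}y_j\le hn$, then
\[
Y(\omega)=\frac1n\sum_{j\ne0}y_j\cF_L(\omega-j/n)
\]
satisfies $\cE\bigl(t,(Y(j/n)+\eta)_j\bigr)\le\cE(t,y)$.
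\end{lemma}

\begin{proof}
Put $\tau=t/n$, $\bar\tau=\min(\tau,1/\tau)$, $u_j=d(j/n)$ and $\psi(u,z)=u/(1+\tau uz)$. Then $\cE(t,y)=n^{-1}\sum_j\psi(u_j,y_j)$. Let $z_0=\eta$, and $z_j=y_j+\eta$ for $j\ne0$. For $n\ge L$ the matrix $P_{ij}=\cF_L((i-j)/n)/n$ is symmetric and stochastic, and $Y(i/n)+\eta=\sum_jP_{ij}z_j$. As $\psi$ is convex in $z$, the left side of the claim is at most
\[
\frac1n\sum_j\psi(u_j,z_j)+\Delta,\qquad
\Delta=\frac1n\sum_{i,j}P_{ij}\bigl(\psi(u_i,z_j)-\psi(u_j,z_j)\bigr).
\]

For large $n$, a fixed positive fraction of the indices $j\ne0$ have $u_j\ge\|d\|_\infty/2$. By Markov's inequality, at least half of these have $y_j$ below a fixed constant. Since
\[
\psi(u_j,y_j)-\psi(u_j,z_j)=\frac{\tau\eta u_j^2}{(1+\tau u_jy_j)(1+\tau u_jz_j)},
\]
we get $n^{-1}\sum_{j\ne0}\psi(u_j,z_j)\le\cE(t,y)-c\bar\tau$, where $c>0$ depends only on $d,h,\eta$. The term $j=0$ is at most $\min(u_0\tau/t,\,1/(n\eta\tau))$, which is below $c\bar\tau/2$ for large $n$ and $t$.

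It remains to show that $|\Delta|\le c\bar\tau/2$. We have $|\partial_u(\psi-u)|\le2\tau uz$ and $\sum_{i,j}P_{ij}(u_i-u_j)=0$. Also, $\psi$ increases in $u$, $\psi/u$ decreases in $u$, and $\psi(u,z_j)\le1/(\tau\eta)$. These facts give, respectively,
\[
|\Delta|\le2\tau\|d\|_\infty(h+\eta)\max_j\sum_iP_{ij}|u_i-u_j|,\qquad
|\Delta|\le\frac1{\tau\eta n}\sum_{i,j}P_{ij}\frac{|u_i-u_j|}{\max(u_i,u_j)},
\]
with $0/0=0$. Use the first bound for $\tau\le1$ and the second for $\tau\ge1$.

In each row or column of $P$, the entries with $i/n$ at distance more than $\delta$ from $j/n$ have total $O(1/(L\delta^2))$. Uniform continuity of $d$ therefore makes the first bound an arbitrarily small multiple of $\tau$ when $L$ is large. For the second, cover the boundary of $\{d=0\}$ by finitely many open arcs of small total length. The ratio never exceeds $1$. It is uniformly small when $j/n$ lies outside these arcs and $i/n$ is close to $j/n$. So the second bound is an arbitrarily small multiple of $1/\tau$ when $L$, and then $n$, are large.
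\end{proof}

\begin{proof}[Proof of Prop.~\ref{prop:main}]
Choose $0<\delta<1$ so small that, for all $\rho\in[0,1]$,
\[
(1+\epsilon)(1-\delta)\sigma(\rho)\ge\sigma(\rho'),\qquad\text{where }\rho'=(1-\delta)\rho+\delta/2.
\]
This is possible because $W>0$. Put $\eta=\delta/(8(W+J))$, and take $L$ from Lemma~\ref{lem:smooth}.

Suppose that \eqref{eq:one} or \eqref{eq:kappa} fails for all binary masks along a sequence with $n,t\to\infty$. In the first case, let $y$ be the gain of an optimal mask, let $\rho_n$ be its transmissivity, and put $C=1$. In the second, let $y$ attain $\mwf$, let $\rho_n$ be a fixed maximizer in the definition of $g$, and put $C=\kappa$. Let $Y_n$ be the function that Lemma~\ref{lem:smooth} associates with $y$. It is even and $\int Y_n\le h$. The pair $(\rho_n,\sigma(\rho_n)Y_n/C)$ is admissible, by (A3) in the first case and by (A4) in the second.

The $Y_n$ are uniformly bounded trigonometric polynomials of degree less than $L$. Along a subsequence, $\rho_n\to\rho$ and $Y_n\to Y$ uniformly. By (A1) and (A2), the pair
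\[
\bigl(\rho',\ (1-\delta)\sigma(\rho)Y/C+\delta/4\bigr)
\]
is admissible. Thm.~\ref{thm:binary} gives binary masks $a$ such that, for large $n$ and all $j\ne0$,
\[
(1+\epsilon)Cy_j(a)\ge Y(j/n)+2\eta-o(1)\ge Y_n(j/n)+\eta.
\]
The same holds at $j=0$, because $y_0(a)\to\infty$. By \eqref{eq:dom} and Lemma~\ref{lem:smooth}, $m(n,(1+\epsilon)Ct,a)\le\cE(t,y)$. This is a contradiction.

For \eqref{eq:limit}, Thm.~\ref{thm:binary} and convergence of Riemann sums show that the upper limit of the binary minimum is at most the infimum. (Pairs with $\rho\in\{0,1\}$ have $S=0$ and can be ignored.) Conversely, apply Lemma~\ref{lem:smooth}, with any $\eta>0$, to the gain of an optimal mask. The resulting $Y_n$ are equicontinuous, so
\[
m^*(n,\tau n)\ge\int\frac d{1+\tau dY_n}-\tau\eta\|d\|_\infty^2-o(1).
\]
By (A3) the integral is at least the infimum. Let $\eta\to0$.
\end{proof}

\begin{proof}[Proof of Prop.~\ref{prop:sharp}]
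Choose $\epsilon>0$ with $C(g+\epsilon)<h(1-\epsilon)$, and fix an irrational $\omega_0$. If $b\in[0,1]^L$ has mean $r$ and $\vartheta$ is any phase, then
\[
\frac1L\sum_xb_x\cos(2\pi\omega_0x+\vartheta)\le r\cos\pi r+\frac1L\sum_x\bigl(\cos(2\pi\omega_0x+\vartheta)-\cos\pi r\bigr)_+.
\]
By equidistribution, the right side tends to $\sin(\pi r)/\pi$ as $L\to\infty$, uniformly in $r$ and $\vartheta$. Since $W>0$, we can fix $L$ so that every such $b$ obeys
\[
\frac2{L^2}\Bigl|\sum_xb_xe(-\omega_0x)\Bigr|^2\le(g+\epsilon)\sigma(r).
\]

Define $d\ge0$ by $d(\omega)^2=(\cF_L(\omega-\omega_0)+\cF_L(\omega+\omega_0))/L$. This function is regular, and $d(\omega_0)\ge1$. Average the last inequality over the $n$ cyclic windows of length $L$ in a mask $a$. Parseval's identity and the linearity of $\sigma$ give $n^{-1}\sum_jd(j/n)^2y_j(a)\le g+\epsilon$. Since $u/(1+\tau uy)\ge u-\tau u^2y$,
\[
\liminf_n m^*(n,C\tau n)\ge\int d-C\tau(g+\epsilon).
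\]

Next choose a continuous even probability density $P$ with $\int d^2P\ge1-\epsilon$. In \eqref{eq:wf}, take $p_j$ proportional to $P(j/n)$ and let $\rho$ attain $h$. Then
\[
\limsup_n\mwf(n,\tau n)\le\int\frac d{1+\tau hdP}\le\int d-\tau h(1-\epsilon)+O(\tau^2).
\]
A sufficiently small $\tau$ completes the proof.
\end{proof}

\subsection{Construction of the binary masks}\label{sec:construction}

We now prove Thm.~\ref{thm:binary}. The mask is obtained by sampling a binary function on a torus along pieces of parabolas. Each harmonic of that function becomes a chirp, whose spectrum is nearly constant on a short arc. Lemma~\ref{lem:torus} gives the chirps the correct heights, and Lemma~\ref{lem:pack} makes their arcs disjoint.

We use Spencer's theorem \cite{spencer} in the following form (see also \cite{lm}). There is an absolute constant $c_*$ such that, for $1\le r\le N$ and any $v_1,\dots,v_r\in[-1,1]^N$, some choice of signs gives
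\begin{equation}\label{eq:spencer}
\Bigl\|\sum_i\pm v_i\Bigr\|_\infty\le c_*\sqrt{r\log(2N/r)}.
\end{equation}
We also use two standard facts about chirps.

\begin{lemma}\label{lem:chirp}
\textup{(i)} Fix $\eta>0$. As $|b|\to\infty$, we have $|b|\,|\int_0^1e(bx^2/2-lx)\,dx|^2\to1$, uniformly for $l/b\in[\eta,1-\eta]$.

\textup{(ii)} Fix $\omega\in\T$, $b\ne0$ and $0<r\le1$ with $|b|r<1/2$. Let $I$ be the arc with center $\omega$ and length $|b|r$. Define $u\in\mathbb C^n$ by $u_x=e(\omega x+b(x-rn/2)^2/(2n))$ for $0\le x<\lfloor rn\rfloor$, and $u_x=0$ otherwise. Then, as $n\to\infty$,
\[
\frac1n\sum_j\Bigl(\frac{|\hat u_j|}{\sqrt n}-\frac{1_I(j/n)}{\sqrt{|b|}}\Bigr)^2\to0.
\]
\end{lemma}

\begin{proof}
For (i), complete the square and use the Fresnel integral. For (ii), let $j/n$ lie in a fixed compact subarc of the interior of $I$. With a suitable real representative of $\omega-j/n$, the phase in $\hat u_j$ has a monotone derivative of modulus at most $1/2$. Such an exponential sum differs from the corresponding integral by $O(1)$ \cite[Lemma~4.8]{titch}. By (i), $|\hat u_j|^2/n\to1/|b|$ uniformly on the subarc. By Parseval's identity, $n^{-2}\sum_j|\hat u_j|^2\to r=|I|/|b|$. So the energy outside the subarc becomes negligible as the subarc fills $I$.
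\end{proof}

Call $k\in\Z^D$ \emph{primitive} if its entries have greatest common divisor $1$. Two primitive vectors are linearly independent unless they agree up to sign. For a measure $\nu$ on $\T^D$ with bounded density and $k\ne0$, let $f_k$ be the density of the image of $\nu$ under $\alpha\mapsto k\cdot\alpha$.

\begin{lemma}\label{lem:torus}
Let $S>0$ be continuous and even, with $\int S=\rho(1-\rho)$. Suppose there are binary words $b$ of every length $q$ with $\rho(b)\to\rho$ and $\mu_b\to S\,d\omega$ weakly as $q\to\infty$. For each small $\epsilon>0$ there exist
\begin{itemize}
\item a measurable $\phi:\T^D\to\{0,1\}$, with Fourier coefficients $c_k$;
\item a finite set $K=-K$ of primitive vectors, and numbers $S_k=S_{-k}>0$ for $k\in K$;
\item a probability measure $\nu$ on $\T^D$ with bounded density, whose $f_k$ are continuous for $k\in K$;
\item a vector $\beta\in\R^D$ with $w_k=|k\cdot\beta|>0$ for $k\in K$,
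\end{itemize}
such that the following hold:
\begin{enumerate}
\item[(a)] $|c_0-\rho|<\epsilon$ and $\sum_{k\notin K\cup\{0\}}|c_k|^2<\epsilon$;
\item[(b)] $|S(k\cdot\alpha)/S_k-1|<\epsilon$ for $k\in K$ and $\alpha\in\supp\nu$;
\item[(c)] $\sum_{k\in K}|c_k|^2f_k<(1+\epsilon)S$ everywhere on $\T$;
\item[(d)] $\bigl||c_k|^2/(S_kw_k)-1\bigr|<\epsilon$ for $k\in K$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1: (a)--(c) with $D=1$, without primitivity.}
Let $\phi(\theta)=b_{\lfloor q\theta\rfloor}$. Write $\sinc\xi=\sin(\pi\xi)/(\pi\xi)$ and $G(\xi)=S(\xi)\sinc^2\xi$ for $\xi\in\R$. Since $|c_k|=q^{-1}|\hat b_k\sinc(k/q)|$, the measures $\sum_{k\ne0}|c_k|^2\delta_{k/q}$ converge weakly to $G\,d\xi$ on bounded intervals. We have $\sum_{l\in\Z}G(\omega+l)=S(\omega)$, so
\[
\int_\R G=\rho(1-\rho)=\lim_{q\to\infty}\sum_{k\ne0}|c_k|^2.
\]
Let $G_R$ be the restriction of $G$ to $1/R\le|\xi|\le R$. Fix $R$ with $\int G_R>\rho(1-\rho)-\epsilon$, and take $K=\{k:1/R\le|k/q|\le R,\ c_k\ne0\}$. Then (a) holds for large $q$.

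Let $U$ have a continuous density supported in $[1-\delta,1+\delta]$, where $\delta<1/2$. Let $\nu$ be the law of $U/q$, and put $S_k=S(k/q)$. As $|kU/q-k/q|\le R\delta$, (b) holds for small $\delta$ and all $q$.

The density of $\xi U$ modulo $1$ at the point $\omega$ is jointly continuous in $(\xi,\omega)$ for $\xi\ne0$. Hence, as $q\to\infty$, the sum in (c) converges uniformly for $\omega\in[0,1]$ to
\[
\sum_l\E\bigl[U^{-1}G_R((\omega+l)/U)\bigr]\le\sum_{|l|\le2R+1}\E\bigl[U^{-1}G((\omega+l)/U)\bigr].
\]
As $\delta\to0$, the right side is at most $S(\omega)+o(1)$ uniformly. Fix $\delta$ small and then $q$ large to get (c).

\emph{Step 2: spreading.}
Suppose (a)--(c) hold, and let $v_1,\dots,v_s\in\R^D$ satisfy $k\cdot v_i\ne0$ for all $k\in K$ and all $i$. On $\T^D\times[0,1)^s$, identified with $\T^{D+s}$, define
\[
\phi'(\theta,x)=\phi\Bigl(\theta+\frac N2\sum_iv_ix_i^2\Bigr).
\]
Its Fourier coefficients are $c'_{k,l}=c_k\prod_i\int_0^1e(N(k\cdot v_i)x^2/2-l_ix)\,dx$. In particular, $c'_{0,0}=c_0$ and $\sum_l|c'_{k,l}|^2=|c_k|^2$.

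Let $K'$ consist of the primitive vectors $(k,l)$ with $k\in K$ and $l_i/(Nk\cdot v_i)\in[\eta,1-\eta]$ for all $i$. This set is symmetric. By Lemma~\ref{lem:chirp}(i), uniformly on $K'$ as $N\to\infty$,
\begin{equation}\label{eq:spread}
|c'_{k,l}|^2=(1+o(1))\frac{|c_k|^2}{N^s\prod_i|k\cdot v_i|}.
\end{equation}
Counting lattice points, the fraction of $|c_k|^2$ retained in $K'$ tends to $(1-2\eta)^s\prod_p(1-p^{-s})$, where $p$ runs over the primes dividing every entry of $k$. So (a) persists for small $\eta$ and large $N$, provided that either $s$ is large enough or $K$ is already primitive.

Put $S_{(k,l)}=S_k$, and let $\nu'$ be the product of $\nu$ with the uniform law on $[-\delta',\delta']^s$. Then $f'_{k,l}$ is the convolution of $f_k$ with a probability measure, so it is continuous, and it tends to $f_k$ uniformly as $\delta'\to0$. The inequalities (b) and (c) are strict on compact sets. They therefore persist when $\delta'$, chosen last, is small.

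\emph{Step 3: equalizing.}
Apply Step 2 once, with $s$ large, to make $K$ primitive and $D\ge2$. We apply it a second time, with the vectors tuned as in \cite{oai1}.

Let $k_1,\dots,k_s$ represent the pairs $\pm k$ in $K$, and choose $\beta_0$ orthogonal to none of them. Choose $v_i^0$ orthogonal to $k_i$ and to no other $k_j$. Put $v_i=v_i^0+\lambda t_ik_i$ with $t_i>0$. As $\lambda\downarrow0$,
\[
\prod_i|k_j\cdot v_i|=(1+O(\lambda))\,\lambda t_j|k_j|^2\prod_{i\ne j}|k_j\cdot v_i^0|.
\]
Choose the $t_j$ so that the right side equals $(1+O(\lambda))\lambda|c_{k_j}|^2/(S_{k_j}|k_j\cdot\beta_0|)$. By \eqref{eq:spread}, (d) then holds for the new data with $\beta=(\beta_0/(\lambda N^s),0)$, if $\lambda$ is small and $N$ is large.
\end{proof}

For the uniform measure $\nu$, the next lemma is essentially the signed interval packing of \cite{oai1}. We need it for a general $\nu$, which may be supported on a very small set. We prove it by a version of R\"odl's nibble \cite{rodl} in which each round works at a finer scale than the last.

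\begin{lemma}\label{lem:pack}
Let $K=-K$ be a nonempty finite set of primitive vectors, and let $w_k=w_{-k}>0$. Let $\nu$ be a nonzero finite measure on $\T^D$ with bounded density, whose \emph{load} $\lambda=\sum_{k\in K}w_kf_k$ is at most $1$ almost everywhere. For every $\epsilon>0$ there are finitely many $\alpha_i\in\supp\nu$ and $r_i\in(0,\epsilon)$, with $\sum_ir_i\ge\|\nu\|-\epsilon$, such that the closed arcs $I_{i,k}$ with center $k\cdot\alpha_i$ and length $w_kr_i$ are pairwise disjoint.
\end{lemma}

\begin{proof}
Put $B=\sum_{k,l\in K}(1+w_k/w_l)$, and fix $0<\delta<1/(2B)$. Suppose that $\lambda\le1_A$ almost everywhere, for a symmetric open set $A$. We show that one round achieves two things.
\begin{itemize}
\item It places disjoint arcs inside $A$, with $\sum r_i\ge\delta(1-2B\delta)\|\nu\|$ and with the $r_i$ as small as we please.
\item It leaves a measure $\nu''\ll\nu$ with bounded density and mass at least $(1-\delta-\delta^2)\|\nu\|$. The load of $\nu''$ is at most $1_{A'}$, for a symmetric open set $A'\subset A$ that avoids these arcs.
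\end{itemize}
Start with $A=\T$. As the number of rounds grows, the resulting lower bound on $\sum r_i$ tends to $(1-2B\delta)\|\nu\|/(1+\delta)$. Taking $\delta$ small then proves the lemma.

\emph{Placing the arcs.}
Draw $N$ independent points from $\nu/\|\nu\|$, and give each the value $r=\delta\|\nu\|/N$. All limits below are as $N\to\infty$. Discard a point if one of its arcs leaves $A$ or meets any other arc.

The centers belonging to one point are almost surely distinct and in $A$. So its arcs leave $A$, or meet one another, with probability $o(1)$. Since $f_l\le1/w_l$, they meet an arc of another point with probability at most $B\delta$. By Markov's inequality, with probability at least $1/2-o(1)$ we discard at most a fraction $2B\delta$ of the points.

\emph{The uncovered set.}
Let $R$ be the union of the arcs of all $N$ points, and put $A'=A\setminus R$. Define the even function $Z(x)=e^{\delta\lambda(x)}1_{x\notin R}$. Let $x_1,\dots,x_s$ be Lebesgue points of all the $f_k$ such that the $2s$ points $\pm x_i$ are distinct. We claim that
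\begin{equation}\label{eq:indep}
\E\prod_iZ(x_i)\to1.
\end{equation}
Indeed, the $k$th arc of one draw covers $x_i$ with probability $(\delta w_kf_k(x_i)+o(1))/N$. Two different events of this kind occur together with probability $O(N^{-2})$. If their vectors are not equal up to sign, this holds because $(k\cdot\alpha,l\cdot\alpha)$ has a bounded density on $\T^2$. Otherwise the two events are incompatible for large $N$. Thus all $N$ draws miss all the $x_i$ with probability tending to $\exp(-\delta\sum_i\lambda(x_i))$, which is \eqref{eq:indep}.

\emph{The remaining measure.}
Let $K_+$ contain one vector from each pair $\pm k$, and put
\[
d\nu'=e^{-\delta}\prod_{l\in K_+}Z(l\cdot\alpha)\,d\nu.
\]
Applying \eqref{eq:indep} to the first two moments shows that $\|\nu'\|\to e^{-\delta}\|\nu\|$ in probability. The projections of $\nu'$ have densities $f_k'=e^{-\delta}ZY_kf_k$. Here $Y_k(x)$ is the average of $\prod_{l\in K_+\setminus\{\pm k\}}Z(l\cdot\alpha)$ under the law of $\alpha$ conditioned on $k\cdot\alpha=x$.

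For almost every $x$ with $f_k(x)>0$, each of these $l\cdot\alpha$ has a conditional density, and the points $\pm l\cdot\alpha$ are almost surely distinct. They therefore remain distinct across two conditionally independent copies of $\alpha$. By \eqref{eq:indep} and bounded convergence, both $\E Y_k(x)$ and $\E Y_k(x)^2$ tend to $1$.

Remove from $\nu'$ all $\alpha$ such that $Y_k(k\cdot\alpha)>1+\delta^2$ for some $k$. By Chebyshev's inequality and bounded convergence, the expected mass removed tends to $0$. Divide what is left by $1+\delta^2$, and call the result $\nu''$. Its load is at most $e^{-\delta}Z\lambda\le1_{A'}$. Its mass tends in probability to $e^{-\delta}\|\nu\|/(1+\delta^2)$, which exceeds $(1-\delta-\delta^2)\|\nu\|$. So for large $N$ some outcome meets both requirements.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:binary}]
Clearly (ii) implies (iii). Given (iii), the randomly shifted periodic extensions of the masks converge in law along a subsequence. The limit is stationary with mean $\rho$. Its spectral measure is the weak limit of the $\mu_a$, and so dominates $S\,d\omega$. This gives (i). We now derive (ii) from (i).

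\emph{Reduction.}
Let $X$ witness admissibility, and concatenate independent blocks of length $L$ as in (A3), obtaining $X'$. Given $X'$, open each pixel $x$ independently with probability $(1-\eta)X'_x+\eta\rho$. This gives a binary process of mean $\rho$ and spectral density
\[
\tilde S=(1-\eta)^2\mu*\cF_L+\rho(1-\rho)-(1-\eta)^2\,\mathrm{Var}X_0.
\]
This function is continuous and positive, and its integral is $\rho(1-\rho)$. By the strong law of large numbers, the initial segments of almost every sample have convergent empirical means and covariances. They thus satisfy the hypothesis of Lemma~\ref{lem:torus} for $\tilde S$.

Moreover $\tilde S\ge(1-\eta)^2S*\cF_L$, and the right side tends uniformly to $S$ as $\eta\to0$ and $L\to\infty$. By a diagonal argument, it suffices to prove (ii) for $\tilde S$. We write $S$ for $\tilde S$ from now on.

\emph{Sampling.}
Take the data of Lemma~\ref{lem:torus}. By (b), (c) and (d), the load of $\nu$ is at most $(1+\epsilon)^2/(1-\epsilon)$. So Lemma~\ref{lem:pack} applies to $(1-3\epsilon)\nu$. After shrinking the $r_i$, we have $\sum r_i=1-4\epsilon$. By (b), we may take the $r_i$ so small that $S>(1-\epsilon)S_k$ on each $I_{i,k}$. Each arc is disjoint from its mirror image, and so has length below $1/2$.

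Reserve consecutive blocks of $\lfloor r_in\rfloor$ pixels. On block $i$, with $x$ counted from its start, set
\[
a_x=\phi\bigl(\theta_i+\alpha_ix+\beta(x-r_in/2)^2/(2n)\bigr),
\]
where the $\theta_i$ are independent and uniform on $\T^D$. Close the remaining pixels. The mask $a$ is binary, and
\[
a=c_0+\sum_i\sum_{k\in K}c_k\,e(k\cdot\theta_i)\,u^{i,k}+v,
\]
where $u^{i,k}$ is a translate of a chirp from Lemma~\ref{lem:chirp}(ii) with arc $I_{i,k}$. By (a), the remainder satisfies $\E\|v\|_2^2\le5\epsilon n+O(1)$. For each large $n$, fix phases with $\|v\|_2^2\le6\epsilon n$.

Put $H=\sum_{i,k}|c_k|w_k^{-1/2}1_{I_{i,k}}$. The arcs are disjoint, and their number does not depend on $n$. So Lemma~\ref{lem:chirp}(ii) and Parseval's identity give
\[
\frac1n\sum_{j\ne0}\Bigl(\frac{|\hat a_j|}{\sqrt n}-H(j/n)\Bigr)^2\le6\epsilon+o(1).
\]
Each chirp has mean $o(1)$, so also $|\rho(a)-\rho|\le\epsilon+\sqrt{6\epsilon}+o(1)$.

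By (d), $H^2\le\frac{1+\epsilon}{1-\epsilon}S$ everywhere. By (a) and the identity $\sum_{k\ne0}|c_k|^2=c_0(1-c_0)$,
\[
\int H^2=(1-4\epsilon)\sum_{k\in K}|c_k|^2\ge\int S-O(\epsilon).
\]
Hence $\int(H-\sqrt S)^2\le\int|H^2-S|=O(\epsilon)$. Letting $\epsilon$ tend to $0$ slowly with $n$, we obtain binary masks with $\rho(a)\to\rho$ and
\begin{equation}\label{eq:meansq}
\frac1n\sum_{j\ne0}\Bigl(\frac{|\hat a_j|}{\sqrt n}-\sqrt{S(j/n)}\Bigr)^2\to0.
\end{equation}

\emph{Repair.}
We fix the exceptional frequencies by discrepancy, in the spirit of \cite{bbmst}. By \eqref{eq:meansq}, there are $\eta_n\to0$ for which the symmetric set
\[
\mathcal B=\bigl\{j\ne0:|\hat a_j|/\sqrt n<\sqrt{S(j/n)}-\eta_n\bigr\}
\]
has size $o(n)$. Let $M=\max\sqrt S$. By \eqref{eq:spencer}, we can choose signs so that
\[
q_x=\frac{4M}{\sqrt n}\sum_{j\in\mathcal B,\ j\le n/2}\pm\cos(2\pi jx/n)
\]
has $\zeta=\|q\|_\infty=o(1)$. The transform $\hat q$ vanishes off $\mathcal B$ and has modulus at least $2M\sqrt n$ on $\mathcal B$. So $|\hat a_j+\hat q_j|\ge M\sqrt n$ on $\mathcal B$. The gray mask $b=(a+q+\zeta)/(1+2\zeta)$ therefore has both properties required in (ii). It can be written as $b_x=a_x+(1-2a_x)z_x$ with $0\le z_x\le2\zeta$.

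\emph{Rounding.}
We use the dyadic rounding of \cite{lsv}, keeping the total mass from increasing as in \cite{oai1}. Choose $s$ with $2^s\ge n$, and round each $z_x$ down to a multiple of $2^{-s}$. This changes each $\hat b_j$ by at most $1$.

For $i=s,s-1,\dots,1$ in turn, move each $z_x$ that is an odd multiple of $2^{-i}$ by $\pm2^{-i}$. Choose the signs by \eqref{eq:spencer}, applied to the $2n$ real and imaginary parts of the DFT of $b$. Reverse them all, if necessary, so that $\sum z_x$ does not increase. The entries stay in $[0,1]$ and end in $\{0,1\}$, so the final mask is binary.

The number $N_i$ of entries moved at stage $i$ is at most $\min(n,2^{i+1}\zeta n)$. The total change in each $\hat b_j$ is therefore at most
\[
1+\sqrt2\,c_*\sum_{i:\,N_i>0}2^{-i}\sqrt{N_i\log(4n/N_i)},
\]
which is $o(\sqrt n)$ by dominated convergence. This proves (ii).
\end{proof}

\subsection{Greedy algorithm}

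The greedy search of \cite{atyw} flips one sign at a time and has no known bound on its running time. The variant below changes one phase at a time. We count real arithmetic operations and evaluations of elementary functions.

\begin{propn}\label{prop:greedy}
Given $p$ and $0<\epsilon<1/5$, a deterministic algorithm finds, in $O(n^{9/4}\epsilon^{-17/4})$ operations, a mask that satisfies Thm.~\ref{thm:cubic} with $p_j/12$ replaced by $(1-5\epsilon)p_j/12$. Given the waterfilling solution, it thus achieves Prop.~\ref{prop:all} with the factor $C_0/(1-5\epsilon)$.
\end{propn}

\begin{proof}
We use the notation in the proof of Thm.~\ref{thm:cubic}. Replace $p_j$ by $(1-\epsilon)p_j+\epsilon/(n-1)$, and start from $z_j=\sqrt{p_j/3}$. Put $N=\lceil3n^{1/4}\epsilon^{-5/4}\rceil$. As long as some $j$ has
\[
\av{s(F)F_j}<(1/2-\epsilon)\xi,\qquad\text{where }\xi=\av{F_j^2},
\]
replace $z_j$ by the point that maximizes $V$ among $N$ equally spaced points of its circle. If $j=-j$, use the better of the two signs.

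The second derivative of $V$ in the direction $F_j$ is at least $-\xi/2$. Hence $V(F-2\epsilon F_j)\ge V(F)+\epsilon^2\xi$. By the maximum principle, the best point of the circle gains at least this much.

Along the circle $\av{F^2}$ is constant, and the second angular derivative of $V$ is at least $-\av{s(F)F_j}\ge-\sqrt\xi/2$. So passing from the best point to the nearest grid point loses at most $\pi^2\sqrt\xi/(4N^2)$. Since $\xi\ge\epsilon/(3n)$, this loss is at most $\epsilon^2\xi/2$. Each step thus increases $\av{\Phi(F)}$ by at least $\epsilon^3/(6n)$.

Because $0\le\av{\Phi(F)}\le\frac38\av{F^2}\le\frac18$, there are at most $n/\epsilon^3$ steps. Each costs one fast Fourier transform and $O(nN)$ further operations. At termination, \eqref{eq:radial} holds with $1/2-\epsilon$ in place of $1/2$, and $(1-2\epsilon)^2(1-\epsilon)\ge1-5\epsilon$. The bound on the transmissivity does not depend on the phases.
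\end{proof}

\section{Discussion and Future Work}

For regular 1D spectra, at large resolution and exposure time, Props.~\ref{prop:main} and \ref{prop:sharp} settle the worst-case exposure penalty relative to waterfilling. The extremal scenes concentrate their variance near one frequency, where no mask does better than a square wave. For an i.i.d.\ scene, by contrast, (A2) shows that the limit \eqref{eq:limit} equals the limiting waterfilling bound.

Inequality \eqref{eq:one} answers the question of gray versus binary masks in this regime. Gray levels can help at a fixed length, as the example with $n=13$ in \cite{atyw} shows, but their advantage in exposure time vanishes in the limit.

For arbitrary priors a gap remains. The best factor lies between $\pi/2$ and $3$ under purely thermal noise, and the best factor valid for all noise levels lies between $2.46$ and $6$. Since $\pi/2>\pi^2/8$, the constant $\kappa$ does not extend to all priors. It would be interesting to know whether the Gaussian bound of Prop.~\ref{prop:gauss} is the truth.

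Finally, our binary construction comes with no estimate of $n_0$, and we claim no running time for it. We have proved it only in 1D. An effective version, and an extension to 2D in which squares replace arcs, are natural next steps.

\end{document}
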